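# Greedy sensor selection for nonlinear models with replicated sensors: sharp performance limits at high accuracy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Greedy sensor selection; Fisher information matrix; Submodular cover; Lower bounds

## Abstract

Cui, Liu, Leus and Wang select sensors under log-determinant constraints at $D$ grid points by greedily increasing an average of truncated metrics. This paper determines how far their guarantee can be improved when the model is fixed, every candidate sensor has enough copies, and the required accuracy tends to infinity. In this regime their approximation factors diverge on every model. We prove that the true worst-case ratio between the greedy and the optimal number of sensors is at most $1+(\ln D)/e$, and that it equals $(c_*+o(1))\ln D$ as $D\to\infty$. The constant $c_*$ is the value of an explicit variational problem and satisfies $0.323<c_*\le 1/3$. The lower bound holds in every parameter dimension, with scalar Gaussian measurements and a common threshold. We also consider all deterministic rules that learn each of the possibly unequal thresholds only when it is nearly met. In the same regime, their best ratio is exactly $\sum_{j=1}^D(\sqrt j-\sqrt{j-1})^2=\frac14\ln D+O(1)$, and a greedy algorithm with restarts attains it.

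## 1. Introduction

Sensor selection asks for the smallest set of sensors that delivers a prescribed estimation accuracy. With nonlinear measurements, the Fisher information matrix (FIM) depends on the unknown parameter, so the accuracy is enforced on a grid of parameter values. Cui et al. [1] proposed a greedy algorithm for this problem, called `Avg.-Trunc.`, and found it comparable to convex relaxation [2] in simulations. Their guarantees depend on the gains observed during a run. They leave open how much the algorithm really loses as the accuracy requirement is tightened.

### 1.1. Related prior works

Averaging truncated submodular functions is a device used by Krause et al. [3]. It produces a submodular cover problem, to which Wolsey's bounds apply [4]. The analysis in [1] restarts those bounds once all FIMs are nonsingular, which removes the effect of the regularizer. The classical set cover examples [5] show a logarithmic loss for greedy covering at one fixed threshold. They do not describe a fixed model whose thresholds grow.

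Growing the sample size in a fixed model with replication is the standard regime of optimal design. For a single FIM, Wynn [6] proved that greedy selection converges to a D-optimal design, and Madan et al. [7] gave finite-sample bounds. These results do not cover several constraints that drop out of the objective at different times.

That feature is related to non-clairvoyant scheduling, where the size of a job is unknown until it finishes. For the makespan of $D$ jobs, Shmoys, Wein and Williamson [8] proved a deterministic lower bound of order $\log D$. Lindermayr, Liu and Megow [9] proved the upper bound $32\sum_{j\le D}1/j$ under polyhedral constraints, using proportional fairness (see also [10]). These works suggest the order $\log D$. They do not analyze `Avg.-Trunc.`, whose choices depend on all accumulated information, and their constants do not match. Continuous limits of greedy rules also appear in wireless scheduling [11].

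### 1.2. Contributions

All results concern a fixed model with replicated sensors and thresholds tending to infinity.

1. We construct models on which `Avg.-Trunc.` uses $(c_*-o(1))\ln D$ times the optimal number of sensors, although convex relaxation is asymptotically optimal on them. No choice of a fixed regularizer or of the tie-breaking rule avoids this loss.
2. We prove the matching upper bound $c_*\ln D+O(1)$ and the explicit bound $1+(\ln D)/e$. Both hold for FIMs of any dimension and rank, and depend only on $D$. In contrast, the factors of [1,4] diverge with the accuracy.
3. For every $D$, we find the exact best ratio among deterministic rules that learn a threshold only when it is nearly met. It is attained by a restarted greedy algorithm, whose leading constant is $1/4<c_*$.

Section 2 states the problem, and Section 3 derives the continuous limit of the algorithm. Section 4 proves the matching bounds. Section 5 treats the wider class of rules, and Section 6 concludes.

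*Notations:* Bold letters denote vectors and matrices, and $\mathbf e_\nu$ is the $\nu$th unit vector. A dot denotes a time derivative. For a function $\phi$ on $[0,\infty)$, we write $\langle\phi\rangle=\int_0^\infty\phi(y)e^{-y}\,dy$.

## 2. Problem analysis and statement

### 2.1. Nonlinear measurement model

Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_D\in\mathbb R^N$ be distinct grid points. A *model* consists of $M$ sensor types. Type $m$ has the $N\times N$ FIM $\mathbf F_{m,d}\succeq0$ at $\boldsymbol\theta_d$, and $\sum_m\mathbf F_{m,d}\succ0$ for every $d$. Measurements are independent, so the FIM $\mathbf F(\mathcal S,\boldsymbol\theta_d)$ of a sensor set $\mathcal S$ is the sum of the individual FIMs.

Each type has as many copies as the algorithm requests. By Theorem 2, $2+\ln D$ times the optimal number of sensors is enough for each type at high accuracy. Our instances are therefore ordinary finite instances of the problem in [1].

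The lower bounds use only FIMs of rank at most one. These arise from scalar measurements with unit-variance additive Gaussian noise, because a smooth mean function can have prescribed gradients at finitely many points.

### 2.2. Performance metric

Fix $\varepsilon>0$ and $b_1,\dots,b_D>0$, and set
$$
f(\mathcal S,\boldsymbol\theta_d)=\ln\det\big(\mathbf F(\mathcal S,\boldsymbol\theta_d)+\varepsilon\mathbf I\big),\qquad \gamma_d=N\ln(nb_d).
$$
The accuracy parameter $n$ is proportional to the inverse square of the mean confidence radius in [1]. Constraint $d$ is *satisfied* if $f(\mathcal S,\boldsymbol\theta_d)\ge\gamma_d$.

Starting from the empty set, `Avg.-Trunc.` repeatedly adds a sensor that maximizes the increase of
$$
\frac1D\sum_{d=1}^D\min\{f(\mathcal S,\boldsymbol\theta_d),\gamma_d\}. \tag{1}
$$
It stops when all constraints are satisfied. Let $K$ be the number of sensors it selects, and let $K_{\rm opt}$ be the smallest feasible number.

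### 2.3. Problem statement

We study the *high-accuracy ratio*
$$
\rho(N,D)=\sup\ \limsup_{n\to\infty}\frac{K}{K_{\rm opt}}, \tag{2}
$$
where the supremum is over models, $\varepsilon$, $\mathbf b$ and tie-breaking rules.

For $\mathbf z\in\mathbb R_+^M$, put $\Phi_d(\mathbf z)=\det(\sum_mz_m\mathbf F_{m,d})^{1/N}$. This function is continuous, nondecreasing and homogeneous of degree one. It is superadditive by Minkowski's determinant inequality. Let
$$
\kappa=\min\{\|\mathbf z\|_1:\ \Phi_d(\mathbf z)\ge b_d\ \text{for all }d\}.
$$
Rounding up $n$ times a minimizer gives $K_{\rm opt}\le n\kappa+M$. Conversely, every limit point of the optimal type counts divided by $n$ is feasible for this program. Hence $K_{\rm opt}/n\to\kappa$, and convex relaxation followed by rounding up has asymptotic ratio one.

Replacing $(\mathbf b,n)$ by $(\mathbf b/\kappa,\kappa n)$, we may take $\kappa=1$ when proving upper bounds. The following assumption then holds.

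**AS1** There is a probability vector $\mathbf w$ with $\Phi_d(\mathbf w)\ge b_d$ for all $d$.

## 3. Greedy sensor selection at high accuracy

Consider runs of `Avg.-Trunc.` along any sequence $n\to\infty$. Let $n\mathbf z^n(t)$ be the vector of type counts after $\min\{\lfloor nt\rfloor,K\}$ steps. Since $\|\mathbf z^n(t)-\mathbf z^n(s)\|_1\le|t-s|+1/n$, there is a subsequence along which
$$
K/n\to T\in(0,\infty],\qquad \mathbf z^n\to\mathbf z\ \text{ locally uniformly}.
$$
We call $\mathbf z$ a *limit path*. It is nondecreasing and Lipschitz, with $\|\mathbf z(t)\|_1=\min\{t,T\}$. Define
$$
\mathbf X_d(t)=\sum_mz_m(t)\mathbf F_{m,d},\qquad C_d=\inf\{t:\Phi_d(\mathbf z(t))\ge b_d\},\qquad \mathcal A(t)=\{d:t<C_d\}.
$$
Thus $\mathcal A(t)$ is the set of active constraints, and $\mathcal A(T)=\emptyset$ if $T<\infty$. The limiting gains are
$$
G_m(t)=\frac1N\sum_{d\in\mathcal A(t)}\operatorname{tr}\big(\mathbf X_d(t)^{-1}\mathbf F_{m,d}\big),\qquad G(t)=\max_mG_m(t).
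$$

**Lemma 1.** *Under AS1, every limit path has the following properties at each $t\in(0,T)$.*

1. *$\mathbf X_d(t)\succ0$ for all $d$.*
2. *$\mathcal A(t)\ne\emptyset$.*
3. *If $G_m(t)<G(t)$, then $z_m$ is constant on $[t,t+\delta]$ for some $\delta>0$.*

**Proof.** See Appendix A. □

Define the deficit of constraint $d$ and its rate of decrease by
$$
u_d(t)=\max\Big\{0,\ln\frac{b_d}{\Phi_d(\mathbf z(t))}\Big\},\qquad r_d=-\dot u_d .
$$
By Lemma 1, $u_d$ is locally Lipschitz for $t>0$.

**Lemma 2.** *Under AS1, $G$ is nonincreasing on $(0,T)$, and for every $t\in(0,T)$,*
$$
1\le\sum_{d\in\mathcal A(t)}e^{u_d(t)}\le G(t)\le \frac Dt. \tag{3}
$$
*For almost every $t\in(0,T)$,*
$$
G=\sum_{d\in\mathcal A}r_d,\qquad -\dot G\ge\sum_{d\in\mathcal A}r_d^2. \tag{4}
$$

**Proof.** The matrices $\mathbf X_d^{-1}$ and the set $\mathcal A$ decrease with time, so $G$ is nonincreasing. The arithmetic–geometric mean inequality for eigenvalues gives
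$$
G\ge\sum_mw_mG_m\ge\sum_{d\in\mathcal A}\frac{\Phi_d(\mathbf w)}{\Phi_d(\mathbf z)}\ge\sum_{d\in\mathcal A}e^{u_d}\ge1 .
$$

Let $t$ differ from all $C_d$, and let $\mathbf z$ and $G$ be differentiable at $t$. By Lemma 1, the probability vector $\dot{\mathbf z}(t)$ is supported on the maximizers of $G_m(t)$. Since $r_d=\operatorname{tr}(\mathbf X_d^{-1}\dot{\mathbf X}_d)/N$ for active $d$, the first part of (4) follows.

The function $s\mapsto G(s)-\sum_m\dot z_m(t)G_m(s)$ is nonnegative and vanishes at $t$. Its derivative there is zero, so
$$
-\dot G=\frac1N\sum_{d\in\mathcal A}\operatorname{tr}\big((\mathbf X_d^{-1}\dot{\mathbf X}_d)^2\big)\ge\sum_{d\in\mathcal A}r_d^2 .
$$
The inequality holds because $\mathbf X_d^{-1}\dot{\mathbf X}_d$ has real eigenvalues with mean $r_d$.

Finally, (4) gives $-\dot G\ge G^2/D$. The positive nondecreasing function $1/G$ therefore has derivative at least $1/D$ almost everywhere, and $1/G(t)\ge t/D$. □

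We will also use the following consequence, which is a version of Wynn's theorem [6] for a sum of log-determinants.

**Corollary 1.** *Assume AS1, and fix a nonempty set $\mathcal A$ of grid indices. Run the greedy algorithm for the untruncated metric $\sum_{d\in\mathcal A}f(\mathcal S,\boldsymbol\theta_d)$ from the empty set. If the type frequencies of runs of lengths $k_i\to\infty$ converge to $\boldsymbol\xi$, then $\Phi_d(\boldsymbol\xi)>0$ on $\mathcal A$ and*
$$
\sum_{d\in\mathcal A}\frac{b_d}{\Phi_d(\boldsymbol\xi)}\le|\mathcal A| .
$$

**Proof.** Choose $t>0$ such that $t\Phi_d<b_d$ on the probability simplex for all $d$, and set $n=k_i/t$. For large $i$, no $k_i$ sensors satisfy any constraint. The given run is then the beginning of a run of `Avg.-Trunc.` on the grid $\mathcal A$. Apply Lemma 1 and (3) to a limit path, for which $\mathbf z(t)=t\boldsymbol\xi$. □

## 4. Theoretical performance analysis

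### 4.1. Existing optimality guarantees

Let $\beta_k$ be the increase of (1) at step $k$. Let $N^*$ be the first step at which all $D$ unregularized FIMs are nonsingular.

**Theorem 1** ([1, Theorem 2]). *If $N^*<K$, then $K\le\tilde\alpha K_{\rm opt}+N^*$, where $\tilde\alpha=1+\ln(\beta_{N^*+1}/\beta_K)$.*

Two other choices of $\tilde\alpha$ are given in [1, (26) and (28)]. For $K\ge N^*+2$, all three are at least $1+\ln(\beta'/\beta_K)$, where $\beta'$ is the gain that the last selected sensor would have had at step $N^*+1$. Wolsey's factors are no smaller [1, Corollary 1]. Remark 1 shows that all these factors diverge with $n$.

### 4.2. Optimality guarantees with the sharp constant

**Definition 1.** Let $\mathcal H$ be the Hilbert space of locally absolutely continuous functions $v:[0,\infty)\to\mathbb R$ with $v(0)=0$ and $\langle v'^2\rangle<\infty$. Define
$$
c_*=\sup\left\{\frac{\langle v'\rangle}{\langle e^v\rangle}:\ v\in\mathcal H,\ \langle v'^2\rangle\le\langle v'\rangle\right\},\qquad\lambda_*=\frac1{c_*}. \tag{5}
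$$

In the proofs, $v$ describes the deficit of a constraint as a function of the rescaled time that remains until it is satisfied.

**Proposition 1.** *The following statements hold.*

1. *$0.323<\dfrac{9}{8(e^{3/2}-1)}\le c_*\le\dfrac13$.*
2. *There is $\mu>0$ such that, for all $v\in\mathcal H$,*
$$
\mathcal L(v):=\big\langle e^v-\lambda_*v'+\mu(v'^2-v')\big\rangle\ge0. \tag{6}
$$
3. *For each $\lambda>\lambda_*$, there is $v\in\mathcal H$ whose derivative is continuous, nonnegative, nonincreasing and eventually zero, such that*
$$
\langle v'^2\rangle<\langle v'\rangle,\qquad\langle e^v\rangle<\lambda\langle v'\rangle. \tag{7}
$$

**Proof.** See Appendix B. □

**Theorem 2.** *For all $N,D\ge1$, the high-accuracy ratio (2) of `Avg.-Trunc.` with replicated sensors satisfies*

1. *$\rho(N,D)\le1+(\ln D)/e$;*
2. *$\rho(N,D)\le c_*\ln D+C_0$, where $C_0$ is an absolute constant.*

*Conversely:*

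3. *Fix $0<c<c_*$. For every sufficiently large $D$ and every $N$, there is a model with $O(N\log D)$ types, FIMs of rank at most one and $b_1=\dots=b_D=1$, on which $\liminf_{n\to\infty}K/K_{\rm opt}\ge c\ln D$. This holds for every $\varepsilon>0$ and every tie-breaking rule.*

*In particular, $\rho(N,D)=(c_*+o(1))\ln D$ as $D\to\infty$, uniformly in $N$.*

**Proof of parts 1 and 2.** Take $\kappa=1$. It suffices to bound $T$ for every limit path.

Let $U=\sum_du_d$. By (3), (4) and convexity,
$$
-\dot U\ge|\mathcal A|\,e^{U/|\mathcal A|}\ge\min_{x\in[1,D]}xe^{U/x}.
$$
The minimum is $e^U$ for $U\le1$, $eU$ for $1\le U\le D$, and $De^{U/D}$ for $U\ge D$. Hence
$$
T\le\int_0^1e^{-U}dU+\int_1^D\frac{dU}{eU}+\int_D^\infty\frac{e^{-U/D}}{D}\,dU=1+\frac{\ln D}{e}.
$$

For part 2, write $\lambda=\lambda_*$ and assume $T>1$. For each $d$ with $C_d>1$, the function
$$
v_d(y)=u_d\big(\max\{C_d-y/\lambda,\,1\}\big)
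$$
belongs to $\mathcal H$. Apply (6), substitute $t=C_d-y/\lambda$, and multiply by $e^{\lambda C_d}$. This gives
$$
0\le e^{\lambda}e^{u_d(1)}+\lambda\int_1^{C_d}e^{\lambda t}\Big[e^{u_d}-r_d+\frac{\mu}{\lambda^2}\big(r_d^2-\lambda r_d\big)\Big]dt .
$$
Summing over these $d$ and using (3) and (4), we obtain
$$
\begin{aligned}
0&\le e^\lambda G(1)+\frac\mu\lambda\int_1^Te^{\lambda t}(-\dot G-\lambda G)\,dt\\
&\le e^\lambda G(1)+\frac\mu\lambda\Big(e^\lambda G(1)-e^{\lambda T}G(T-)\Big).
\end{aligned}
$$
The last step is integration by parts, using that the measure $-dG$ dominates $-\dot G\,dt$ for a nonincreasing function. Since $G(1)\le D$ and $G(T-)\ge1$, we get $e^{\lambda(T-1)}\le(1+\lambda/\mu)D$. Thus part 2 holds with $C_0=1+c_*\ln(1+\lambda_*/\mu)$. □

**Remark 1.** (Divergence of the existing guarantees): Fix any model. The step $N^*$ stays bounded as $n\to\infty$. Otherwise, there would be untruncated runs of unbounded length with a singular FIM, contradicting Corollary 1. Consequently, $\beta'$ is bounded away from zero.

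At termination, each regularized FIM has determinant at least $(nb_d)^N$. Its largest eigenvalue is $O(n)$ by Theorem 2, so its smallest eigenvalue is $\Omega(n)$. Therefore $\beta_K=O(1/n)$, and every factor in Section 4.1 is at least $\ln K_{\rm opt}-O(1)$. For comparison, part 1 gives a limiting ratio below $2.62$ for the grid size $D=81$ used in [1].

### 4.3. A matching lower bound

We now prove part 3. The construction offers a family of sensors that serves all grid points together. The algorithm instead prefers a sequence of other families, each of which finishes only a small fraction of the remaining constraints.

Choose $\lambda\in(\lambda_*,1/c)$, and take $v$ from part 3 of Proposition 1. For a mesh $h>0$, integers $l\ge0$ and $s\in[0,1]$, define
$$
q=e^{-h},\qquad x_l=e^{-v(lh)},\qquad\Delta_l=x_l-x_{l+1},\qquad\varphi_l(s)=\frac{q^l}{(1-s)x_l+sx_{l+1}}.
$$
Here $x_0=1$ and $\Delta_0>0$, and there is $J\ge1$ with $\Delta_l=0$ for $l\ge J$. For every integer $j$, put
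$$
H_j(s)=\sum_{l\ge\max\{0,j\}}\Delta_{l-j}\,\varphi_l(s).
$$

**Lemma 3.** *There are $h>0$ and $\eta\in(0,1/2)$ such that, for all $s\in[0,1]$ and $j\ne0$,*
$$
\max\Big\{H_j(s),\ \frac h\lambda\sum_{l\ge0}\varphi_l(s)\Big\}\le(1-2\eta)H_0(s). \tag{8}
$$

**Proof.** See Appendix C. □

**Proof of Theorem 2, part 3.** Fix $h$, $\eta$ and $J$ as above. They do not depend on $N$ or $D$. Put $t_0=1-\eta$ and $t_i=t_0+ih/\lambda$.

*The grid.* For an integer $I\ge1$, form groups $g=1,\dots,I+J$ of grid points. Group $g$ has $\lceil\sigma_g\rceil$ points, where
$$
\sigma_g=\eta^{-1}q^{\,g-I-J}\quad(g<I+J),\qquad\sigma_{I+J}=\frac{\eta^{-1}}{1-q}.
$$
The last group collects the tail of the geometric sequence. Rounding increases each size by a factor of at most $1+\eta$. These groups contain $D'\le B_1e^{Ih}$ points in total, with $B_1$ independent of $I$.

Let $B_2=\max\{1,\lambda/h\}/x_J$. For large $D$, choose the largest $I$ with $B_1B_2e^{Ih}<\eta D$. Then $Ih=\ln D-O(1)$. The remaining $D-D'$ points form group $0$.

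*The sensors.* The types are pairs $(m,\nu)$, with family $m\in\{\star,0,1,\dots,I\}$ and coordinate $\nu\in\{1,\dots,N\}$. Their FIMs are $Na_{m,d}\,\mathbf e_\nu\mathbf e_\nu^T$. For $d$ in group $g$ and $1\le i\le I$,
$$
a_{\star,d}=1,\qquad a_{0,d}=\frac{x_g}{t_0},\qquad a_{i,d}=\begin{cases}(\lambda/h)\Delta_{g-i},&g\ge i,\\0,&g<i.\end{cases}
$$
The uniform distribution on family $\star$ verifies AS1 and shows that $K_{\rm opt}\le n+N$. Moreover, for $m\ne0$,
$$
\sum_d\frac{a_{m,d}}{a_{0,d}}\le t_0(D-D')+B_2D'<D. \tag{9}
$$
Along any limit path, $\mathbf X_d$ is diagonal, and its entries and the gains are
$$
X_{d,\nu}=N\sum_mz_{m,\nu}a_{m,d},\qquad G_{m,\nu}=\sum_{d\in\mathcal A}\frac{a_{m,d}}{X_{d,\nu}}.
$$

We claim that every limit path follows the same schedule up to time $t_I$. It uses only family $0$ on $[0,t_0]$ and only family $i$ on $[t_{i-1},t_i]$, always sharing time equally among the coordinates.

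*Stage i): the initial interval.* Let $0<t<\min_dC_d$. By (3), $\sum_da_{0,d}/X_{d,\nu}\le D/t$. The Cauchy–Schwarz inequality and (9) give
$$
Dt\le\sum_d\frac{X_{d,\nu}}{a_{0,d}}\le ND\sum_mz_{m,\nu}.
$$
The second inequality is strict if $z_{m,\nu}>0$ for some $m\ne0$. Since $\|\mathbf z(t)\|_1=t$, summing over $\nu$ forces equality throughout. Hence $z_{0,\nu}(t)=t/N$. Group $g$ then has $X_{d,\nu}=tx_g/t_0$, so no constraint is completed before $t_0$. The claim holds on $[0,t_0]$.

*Stage ii): the later intervals.* Suppose that the path follows the schedule up to $t\in[t_{i-1},t_i)$, where $1\le i\le I$. Set $s=(t_i-t)\lambda/h\in(0,1]$. By telescoping, a point in group $i+l$ has
$$
X_{d,\nu}(t)=(1-s)x_l+sx_{l+1}<1,
$$
and the groups before $i$ are complete. In particular, $t<T$.

First use the unrounded group sizes. The last group can be expanded into its geometric tail, because $x_l$ is constant for $l\ge J$. A family $i+j\in\{1,\dots,I\}$ then has gain $\sigma_i(\lambda/h)H_j(s)$. Family $\star$ has gain $\sigma_i\sum_l\varphi_l(s)$, and family $0$ has at most $1/t_0$ times that gain. By (8), after rounding, the gain of any family other than $i$ is at most
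$$
\frac{(1+\eta)(1-2\eta)}{1-\eta}<1
$$
times the gain of family $i$.

By continuity, family $i$ remains strictly preferred on a short interval after $t$, on which $\mathcal A$ is constant. By Lemma 1, only the counts $z_{i,\nu}$ change there. Each $G_{i,\nu}$ is then the same strictly decreasing function of its own count $z_{i,\nu}$. A count that exceeds another cannot grow, so these initially equal counts stay equal. The path therefore follows the schedule beyond $t$. Agreement is also preserved at limit times, which proves the claim.

Every limit path thus has $T\ge t_I$, and for large $D$,
$$
\liminf_{n\to\infty}\frac K{K_{\rm opt}}\ge t_I=\frac{\ln D}{\lambda}-O(1)\ge c\ln D .
$$
The number of types is $N(I+2)=O(N\log D)$. □

## 5. Application: The best threshold-blind selection rule

`Avg.-Trunc.` uses the value of a threshold only when that threshold is within one sensor of being met. We now determine the best ratio compatible with this feature.

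**Definition 2.** A deterministic rule that adds sensors one at a time is *threshold-blind* if it has the following access to the instance. It knows the model, $\varepsilon$ and $n$. It learns $b_d$ only when at most $L$ further sensors could satisfy constraint $d$. The look-ahead $L\ge0$ may depend on the model, but not on $n$ or $\mathbf b$.

With a fixed tie-breaking order, `Avg.-Trunc.` is threshold-blind with $L=1$. Algorithm 1 is threshold-blind with $L=0$ and has the same order of cost per step. It is a greedy implementation of proportional fairness [9,10]. Whenever a constraint is satisfied, it keeps its sensors but stops counting them in the selection metric.

**Algorithm 1:** `Restart` algorithm.

```
S = ∅;
while the set A of constraints not satisfied by S is nonempty do
    W = ∅;
    repeat
        choose j ∉ S maximizing Σ_{d∈A} f(W ∪ {j}, θ_d);
        add j to W and to S;
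    until S satisfies some constraint in A;
end
return S.
```

Put $p_j=\sqrt j-\sqrt{j-1}$ and $R_D=\sum_{j=1}^Dp_j^2$. Since $1/(4j)\le p_j^2\le\int_{j-1}^jdx/(4x)$ for $j\ge2$, we have
$$
\tfrac14\ln D\le R_D\le1+\tfrac14\ln D .
$$

**Theorem 3.** *Let $N,D\ge1$, with replicated sensors and unequal thresholds allowed. The high-accuracy ratio of every deterministic threshold-blind rule is at least $R_D$, even for rank-one FIMs. The high-accuracy ratio of `Restart` equals $R_D$.*

**Proof.** *Upper bound.* Take $\kappa=1$, and call each pass of the outer loop a phase. Every phase ends, by Corollary 1. Along any sequence $n\to\infty$, pass to a subsequence on which the chain of active sets is fixed. Relabel the grid so that these sets have the form $\{1,\dots,j\}$.

Pass to a further subsequence on which the phase with $j$ active constraints has length divided by $n$ tending to $\tau_j\in[0,\infty]$, and type frequencies tending to $\boldsymbol\xi_j$. Below, $j$ ranges over the phases with $\tau_j>0$. Put $y_{d,j}=\Phi_d(\boldsymbol\xi_j)/b_d$. Corollary 1 gives $y_{d,j}>0$ for $d\le j$, and
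$$
\sum_{d\le j}\frac1{y_{d,j}}\le j. \tag{10}
$$

Constraint $d$ remains unsatisfied until the final sensor of the phases $j\ge d$ is added. Hence all $\tau_j$ are finite, and superadditivity gives $\sum_{j\ge d}\tau_jy_{d,j}\le1$. By Cauchy–Schwarz and (10),
$$
j=\Big(\sum_{d\le j}p_d\Big)^2\le j\sum_{d\le j}p_d^2\,y_{d,j}.
$$
Therefore
$$
\lim\frac Kn=\sum_j\tau_j\le\sum_dp_d^2\sum_{j\ge d}\tau_jy_{d,j}\le R_D .
$$

*Lower bound.* We adapt the adversary of [8], replacing its dyadic sizes by the $p_j$. For each permutation $\pi$ of $\{1,\dots,D\}$ and each coordinate $\nu$, introduce a type with FIM $Np_{\pi(d)}\mathbf e_\nu\mathbf e_\nu^T$ at point $d$. The vector $\mathbf b$ will be a permutation of $(p_1,\dots,p_D)$, so $K_{\rm opt}\le n+N$.

Let $Q_d=\operatorname{tr}(\mathbf F(\mathcal S,\boldsymbol\theta_d)+\varepsilon\mathbf I)/N$. A sensor raises each $Q_d$ by at most one, and raises the sum of any $j$ of them by at most $\sqrt j$. Since $\det^{1/N}\le\operatorname{tr}/N$, the value $b_d$ stays hidden while $Q_d+L<nb_d$.

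Initially, no $b_d$ is assigned. Suppose that $j$ points are unassigned and that, after a step, one of them has $Q_d+L\ge np_j$. Assign the value $p_j$ to one such point, and name it point $j$. The other unassigned points have $Q_d+L<np_j+1<np_{j-1}$ for large $n$. Thus every unassigned value is still hidden, and the run is consistent with the final vector $\mathbf b$. The rule cannot finish before all points are assigned.

Let $k_j$ be the number of steps made with exactly $j$ unassigned points. We may assume that each $k_j$ is finite. Let $Y_j=\sum_{d\le j}Q_d$ at the start of these steps, and put $Y_0=0$. Then $Y_D=D\varepsilon$, and $Y_j\le j(np_{j+1}+1)$ for $j<D$. Also,
$$
\sqrt j\,k_j\ge np_j-L+Y_{j-1}-Y_j .
$$
Divide by $\sqrt j$ and sum over $j$ to obtain
$$
K\ge n\left[\sum_{j=1}^D\frac{p_j}{\sqrt j}-\sum_{j=1}^{D-1}jp_{j+1}\Big(\frac1{\sqrt j}-\frac1{\sqrt{j+1}}\Big)\right]-O(1)=nR_D-O(1).
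$$
Indeed, the coefficient of $p_j$ in the bracket is $\sqrt j-\sqrt{j-1}=p_j$. There are finitely many permutations, so one fixed $\mathbf b$ occurs for arbitrarily large $n$. This proves the lower bound. □

**Remark 2.** (Effect of restarting): Since $4c_*>1.29$, the high-accuracy ratio of `Avg.-Trunc.` exceeds that of `Restart` by more than $29\%$ for all sufficiently large $D$. This compares worst cases, and does not say that `Restart` is better on every model.

## 6. Conclusions

For a fixed model with replicated sensors at high accuracy, the diverging factors of [1] can be replaced by $c_*\ln D+O(1)$, and the constant $c_*$ cannot be lowered. Restarting reduces the ratio to exactly $R_D$, which no deterministic threshold-blind rule improves. The lower bounds use valid instances of the original selection problem. The upper bounds need enough copies of each sensor and are asymptotic in the accuracy. A closed form for $c_*$ remains open, as does the worst case within the planar ranging model of [1].

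## Appendix A. Proof of Lemma 1

Positive constants $c_1,c_2$ below do not depend on $n$.

*Part 1.* Let $\mathcal S^{(k)}$ be the set after $k$ steps. Put
$$
u_d^k=\frac1N\max\{0,\gamma_d-f(\mathcal S^{(k)},\boldsymbol\theta_d)\},\qquad U_k=\sum_du_d^k .
$$
The algorithm maximizes $U_k-U_{k+1}$. Suppose that $U_k\ge D$, and choose $d$ with $u:=u_d^k\ge U_k/D\ge1$. The matrix $\mathbf B=\mathbf F(\mathcal S^{(k)},\boldsymbol\theta_d)+\varepsilon\mathbf I$ satisfies $\det(\mathbf B)^{1/N}=nb_de^{-u}\ge\varepsilon$. By AS1 and the arithmetic–geometric mean inequality,
$$
\sum_mw_m\operatorname{tr}(\mathbf B^{-1}\mathbf F_{m,d})\ge Ne^u/n .
$$
Since $\det(\mathbf I+\mathbf P)\ge1+\operatorname{tr}\mathbf P$ for $\mathbf P\succeq0$, it follows that
$$
U_k-U_{k+1}\ge\min\Big\{1,\frac1N\ln\Big(1+\frac{Ne^u}n\Big)\Big\}\ge\frac{c_1e^u}{n}\ge\frac{c_1e^{U_k/D}}n .
$$
The middle inequality uses $e^u/n\le\max_db_d/\varepsilon$. Thus $e^{-U_k/D}$ increases by at least $c_1/(Dn)$ per step while $U_k\ge D$. Consequently,
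$$
e^{-U_k/D}\ge\min\{1/e,\ c_1k/(Dn)\}.
$$
At $k=\lfloor nt\rfloor$, all deficits are therefore bounded independently of $n$. Hence $\det\mathbf X_d(t)>0$.

*Parts 2 and 3.* Choose $\delta>0$ such that $t+\delta<T$ and $\mathcal A$ is constant on $[t,t+\delta]$. Consider the steps between $nt$ and $n(t+\delta)$. Call a step *exceptional* if its sensor has a nonzero FIM at some $d\notin\mathcal A(t)$ that is still unsatisfied in the discrete run.

Each $d\notin\mathcal A(t)$ has deficit $o(1)$ at step $\lfloor nt\rfloor$. All accumulated matrices have norm $O(n)$ during these steps, so adding a nonzero FIM raises the log-determinant by at least $c_2/n$. There are thus only $o(n)$ exceptional steps.

Every step before termination has positive gain. If $\mathcal A(t)$ were empty, all $n\delta+O(1)$ steps would be exceptional. This contradiction proves part 2.

Now suppose that $G_m(t)<G(t)$. Shrink $\delta$ so that $G-G_m$ has a positive lower bound on $[t,t+\delta]$. The deficits in $\mathcal A(t)$ are bounded away from zero on this interval, so their gains are not truncated for large $n$. At step $ns$, the log-determinant gain of any type $m'$, summed over $\mathcal A(t)$, is
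$$
\frac Nn\big(G_{m'}(s)+o(1)\big),
$$
uniformly in $s\in[t,t+\delta]$.

At a nonexceptional step, the chosen sensor gains nothing outside $\mathcal A(t)$, while all other sensors have nonnegative gains there. It must therefore maximize the gain over $\mathcal A(t)$. For large $n$, it cannot have type $m$. So type $m$ is chosen only $o(n)$ times, which proves part 3. □

## Appendix B. Proof of Proposition 1

Fubini's theorem gives $\langle v\rangle=\langle v'\rangle$ on $\mathcal H$.

*Part 1.* The function $v(y)=\frac32(1-e^{-y})$ has $\langle v'\rangle=\langle v'^2\rangle=\frac34$ and $\langle e^v\rangle=\frac23(e^{3/2}-1)$. This proves the lower bound.

For the upper bound, let $v$ be feasible in (5) with $\langle e^v\rangle<\infty$. Put $V=4(e^{v/2}-1)$. Then
$$
e^v-4v'+v'^2=(v'-2+e^{v/2})^2+V-V' .
$$
We have $\int_0^Y(V-V')e^{-y}dy=-V(Y)e^{-Y}$. This tends to zero along some sequence $Y\to\infty$, because $Ve^{-y}$ is integrable. Hence
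$$
\langle e^v\rangle\ge4\langle v'\rangle-\langle v'^2\rangle\ge3\langle v'\rangle .
$$

*Part 2.* The functional $\langle e^v-\lambda_*v'\rangle$ is convex on the convex set $\{v\in\mathcal H:\langle e^v\rangle<\infty\}$. It is nonnegative under the convex constraint $\langle v'^2-v'\rangle\le0$, which $v(y)=y/2$ satisfies strictly.

We use the Lagrange multiplier theorem [12, Section 8.3]. If a convex problem with one inequality constraint has a strictly feasible point and a finite infimum, then adding a suitable nonnegative multiple of the constraint function gives an unconstrained problem with the same infimum. This yields (6) for some $\mu\ge0$. The case $\langle e^v\rangle=\infty$ is trivial.

If $\mu=0$, then taking $v=\min\{y/\delta,1\}$ and letting $\delta\to0$ gives $e\ge\lambda_*$. This contradicts $\lambda_*\ge3$, so $\mu>0$.

*Part 3.* The feasible set of (5) is the ball $\langle(v'-\frac12)^2\rangle\le\frac14$, which is weakly compact in $\mathcal H$. Weak convergence implies pointwise convergence of $v$ and convergence of $\langle v'\rangle$. Also, $\langle e^v\rangle\ge1$ on the ball by Jensen's inequality. Fatou's lemma now shows that the supremum is attained by some $v_*$, with $\langle v_*'\rangle>0$.

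Since $\mathcal L(v_*)\le0$, the function $v_*$ minimizes
$$
\mathcal L(v)=\langle e^v-\Lambda v+\mu v'^2\rangle,\qquad\Lambda=\lambda_*+\mu>1 .
$$
Clipping $v_*$ to $[0,\ln\Lambda]$ would strictly decrease $\mathcal L$ if it changed the function. Hence $0\le v_*\le\ln\Lambda$.

Take first variations in the directions $\int_0^y\psi$, with $\psi$ bounded and compactly supported. Fubini's theorem gives, almost everywhere,
$$
v_*'(y)=\frac1{2\mu}\int_0^\infty\big(\Lambda-e^{v_*(y+s)}\big)e^{-s}\,ds .
$$
The right side is continuous and nonnegative, so $v_*$ is continuously differentiable and nondecreasing. The same formula then shows that $v_*'$ is nonincreasing. It tends to zero because $v_*$ is bounded.

For small $\delta>0$, the function $(1-\delta)v_*$ satisfies both strict inequalities in (7). Define $v\in\mathcal H$ by $v'=(1-\delta)\max\{v_*'-\delta',0\}$. By dominated convergence, (7) still holds for small $\delta'>0$. This $v$ has all the required properties. □

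## Appendix C. Proof of Lemma 3

Since $v$ is concave and nondecreasing, $(x_l)$ is log-convex and nonincreasing. Hence $(\Delta_l)$ is nonnegative and nonincreasing. A nonnegative combination of log-convex sequences is log-convex, so $(\varphi_l(s))$ is log-concave in $l$ for each $s$.

The derivative $v'$ is uniformly continuous and has compact support. As $h\to0$, uniformly in $l$ and $s$,
$$
\Delta_l\varphi_l=e^{-lh}\big(hv'(lh)+o(h)\big),\qquad\frac{\varphi_{l+1}}{\varphi_l}=1+h\big(v'(lh)-1\big)+o(h).
$$
Riemann sums then give, uniformly in $s$,
$$
H_0\to\langle v'\rangle,\qquad\frac{H_1-H_0}h\to\langle v'^2-v'\rangle,\qquad h\sum_l\varphi_l\to\langle e^v\rangle .
$$
By (7), we can fix $h$ such that $H_1<H_0$ and $(h/\lambda)\sum_l\varphi_l<H_0$ on $[0,1]$.

For $j\le-1$, monotonicity of $(\Delta_l)$ gives $H_j\le H_{-1}<H_0$. The last inequality is strict because $\Delta_0>0=\Delta_J$.

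For $j\ge0$, we use the argument behind Ibragimov's theorem that convolution with a log-concave function preserves unimodality [13]. Summation by parts gives
$$
\frac{H_{j+1}-H_j}{\varphi_j}=\sum_{l\ge0}(\Delta_l-\Delta_{l+1})\Big(\frac{\varphi_{j+l+1}}{\varphi_j}-1\Big).
$$
By log-concavity, the right side is nonincreasing in $j$. It is negative at $j=0$, so $H_j\le H_1$ for all $j\ge1$.

The left side of (8) is therefore at most $\max\{H_{-1},H_1,(h/\lambda)\sum_l\varphi_l\}$. This function of $s$ is continuous and strictly below $H_0$ on $[0,1]$. Compactness supplies $\eta$. □

## References

[1] J. Cui, L. Liu, G. Leus, Y. Wang, Greedy sensor selection for nonlinear models with performance guarantees, Signal Process. 244 (2026) 110553.

[2] S.P. Chepuri, G. Leus, Sparsity-promoting sensor selection for non-linear measurement models, IEEE Trans. Signal Process. 63 (3) (2015) 684–698.

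[3] A. Krause, H.B. McMahan, C. Guestrin, A. Gupta, Robust submodular observation selection, J. Mach. Learn. Res. 9 (2008) 2761–2801.

[4] L.A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (4) (1982) 385–393.

[5] D.S. Johnson, Approximation algorithms for combinatorial problems, J. Comput. Syst. Sci. 9 (3) (1974) 256–278.

[6] H.P. Wynn, The sequential generation of D-optimum experimental designs, Ann. Math. Statist. 41 (5) (1970) 1655–1664.

[7] V. Madan, M. Singh, U. Tantipongpipat, W. Xie, Combinatorial algorithms for optimal design, in: Proc. Conf. Learning Theory (COLT), 2019.

[8] D.B. Shmoys, J. Wein, D.P. Williamson, Scheduling parallel machines on-line, SIAM J. Comput. 24 (6) (1995) 1313–1331.

[9] A. Lindermayr, Z. Liu, N. Megow, Polytope scheduling with groups: unified models and optimal guarantees, arXiv:2501.17682 (2025).

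[10] S. Im, J. Kulkarni, K. Munagala, Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints, J. ACM 65 (1) (2018).

[11] A.L. Stolyar, On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation, Oper. Res. 53 (1) (2005) 12–25.

[12] D.G. Luenberger, Optimization by Vector Space Methods, Wiley, 1969.

[13] I.A. Ibragimov, On the composition of unimodal distributions, Theory Probab. Appl. 1 (2) (1956) 255–260.
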